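\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{{\mathbb R^d}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Act}{\mathbb U}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sE}{\mathscr E}
\newcommand{\sI}{\mathscr I}
\newcommand{\sL}{\mathscr L}
\newcommand{\sB}{\mathscr B}
\newcommand{\Lyap}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Ergodic Control of Diffusions at a Finite Information Rate]
{Ergodic Control of Nondegenerate Diffusions at a Finite Information Rate:
A Coding Theorem and High-Rate Asymptotics}
\author{Claude}
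\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic control of a diffusion in $\Rd$ when the control may carry at most $R$ nats of information about the noise per unit time. The diffusion is controlled through its drift, is uniformly nondegenerate, has bounded Lipschitz data, and satisfies an exponential Lyapunov condition. For every $R>0$, we show that the optimal cost $\rho(R)$ is approached by piecewise constant controls implemented over a white Gaussian feedback channel of capacity $R$. If the drift and cost are $C^2$ in the state, with bounded derivatives, and the optimal stationary policy is unique, then $R(\rho(R)-\rho^*)$ converges to an explicit constant, where $\rho^*$ is the unconstrained optimum. The optimal policy need not be continuous. For scalar bang-bang control with a nondegenerate switching surface, the loss has order $R^{-2}$. Its coefficient is given by a surface integral and a universal constant, which we characterize by a one-dimensional problem.
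\end{abstract}
\maketitle

\section{Introduction}
This paper asks how much information per unit time is needed to control a nonlinear diffusion nearly optimally under the ergodic cost criterion.

\subsection{Literature Review}
Pradhan and Y\"uksel \cite{PY} showed that optimal policies of a time-sampled diffusion become nearly optimal for the diffusion itself as the sampling period tends to zero. This continues the weak convergence program of \cite{KD}. Error bounds for piecewise constant controls are given in \cite{Kr,JPR}, and state quantization and learning are added in \cite{BKPY}. These results justify digital control. They do not determine the least amount of communication that it requires, since a sensor can adapt both the timing and the precision of its messages to the state.

The trade-off between rate and cost is well understood for linear systems with quadratic cost \cite{TSM,TEM,KH}. There it reduces to causal coding of a linear source, as in \cite{GP}. See \cite{GK} for coding of the Wiener process, and \cite{Ih} for Gaussian messages over a white Gaussian channel. For nonlinear systems, capacity conditions for stability are given in \cite{Yu}. Atay, Chandrasekaran and Kostina \cite{ACK} proved that, for general discrete-time systems, the least bit rate agrees with a minimum of directed information up to a logarithmic gap; see also \cite{ACK2} for static systems. Leighton et al.\ \cite{LBEMA} bound the information rate from below in terms of the target steady state, and compute trade-offs for a Brownian particle. To our knowledge, the high-rate behavior of the optimal cost has not been determined for general nonlinear controlled diffusions.

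\subsection{Contributions}
Let $\rho(R)$ be the optimal ergodic cost at information rate $R$, and let $\rho^*$ be the optimal cost without constraint. We work under Assumptions (A1)--(A3) below. Compared with \cite{PY}, they require uniform nondegeneracy, a globally Lipschitz cost, and exponential bounds on the Lyapunov function.
\begin{itemize}
\item For every $R>0$, piecewise constant controls sent over a white Gaussian feedback channel of capacity $R$ achieve $\rho(R)$ to any accuracy (Theorem~\ref{Tchannel}). For this channel there is thus no gap between the information bound and the operational optimum.
\item For $C^2$ drift and cost (A4) and a unique optimal stationary policy (A5), Theorem~\ref{Tmain} gives
\[
\lim_{R\to\infty}R\,(\rho(R)-\rho^*)
=\frac14\Big(\int_\Rd\Tr\sqrt{\sigma^{\mathsf T}Q\sigma}\;p^*\,dx\Big)^2 .
\]
Here $p^*$ is the optimal invariant density, and the matrix $Q(x)$ is computed from the Hamilton--Jacobi--Bellman (HJB) equation. No convexity in the action and no regularity of the optimal policy are assumed.
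\item For scalar bang-bang control satisfying (A4), with a switching function $S$ that is nondegenerate in the sense of (A6), Theorem~\ref{Tbang} gives
\[
\lim_{R\to\infty}R^2(\rho(R)-\rho^*)
=\frac4{27}\Big(\kappa\int_{\{S=0\}}
\frac{|\sigma^{\mathsf T}\nabla S|^{4/3}}{|\nabla S|}\,p^*\,d\mathcal H^{d-1}\Big)^3 .
\]
The constant $\kappa\in(0,\infty)$ is universal. We do not have a closed form for it.
\end{itemize}
When these limits are positive, an $\eps$-optimal control needs a rate of order $\eps^{-1}$ in the first case, but only $\eps^{-1/2}$ in the second.

The coding theorem uses F\"ollmer's drift of minimal energy \cite{Fo,Le}. The asymptotic results follow by reduction to local tracking problems. This idea is familiar from high-resolution source coding \cite{LZ} and from control with small intervention costs \cite{CRT}.

\subsection*{Notation:}
\begin{itemize}
\item $\sB_r(x)$ is the closed ball of radius $r$ about $x$, $\sB_r=\sB_r(0)$, and $\jp x=1+|x|$. We write $Q[z]=z^{\mathsf T}Qz$.
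\item $I$, $D$ and $\mathsf h$ are mutual information, relative entropy and differential entropy, in nats.
\item $C$ is a constant depending on the data and the initial state. Subscripts show further dependence.
\end{itemize}

\section{Description of the problem}
Let $\Act$ be a compact subset of a Euclidean space. The state solves
\begin{equation}\label{SDE}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\Rd,
\end{equation}
where $W$ is a $d$-dimensional Wiener process. An \emph{admissible control} is a measurable process $U$, on any probability space carrying $W$, with values in the probability measures on $\Act$. It must be non-anticipative: for $s<t$, $W_t-W_s$ is independent of $(W_r,U_r)_{r\le s}$. Functions of the action are extended to measures by integration. Let $c\ge0$ be the running cost, $a=\frac12\sigma\sigma^{\mathsf T}$, and $\sL_\zeta f=\Tr(a\nabla^2f)+b(\cdot,\zeta)\cdot\nabla f$.
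\begin{itemize}
\item[(A1)] $b,\sigma,c$ are bounded, continuous, and Lipschitz in $x$ uniformly in the action.
\item[(A2)] $a(x)$ is positive definite, uniformly in $x$.
\item[(A3)] There are $\Lyap\in C^2(\Rd)$, a compact set $\mathscr K$ and positive constants $\gamma,\gamma',C_0,C_1$ such that
\[
e^{\gamma|x|}\le\Lyap(x)\le C_0e^{\gamma'|x|},\qquad
\sL_\zeta\Lyap\le C_0\mathbf 1_{\mathscr K}-C_1\Lyap\quad\text{for all }\zeta\in\Act .
\]
\end{itemize}
For example, (A3) holds if $b(x,\zeta)\cdot x\le-\beta|x|$ for some $\beta>0$, all $\zeta$ and all large $|x|$.

\smallskip\noindent\textbf{Ergodic Cost Criterion:} Define
\[
\sE(U)=\limsup_{T\to\infty}\frac1T\Exp\int_0^Tc(X_t,U_t)\,dt,\qquad \rho^*=\inf_U\sE(U).
\]
By \cite[Section~3.7]{ABG}, there is $V^*\in C^2(\Rd)$ solving the HJB equation $\Tr(a\nabla^2V^*)+H^*=\rho^*$, where
\[
H(x,\zeta)=b(x,\zeta)\cdot\nabla V^*(x)+c(x,\zeta),\qquad H^*(x)=\min_{\zeta\in\Act}H(x,\zeta).
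\]
The optimal stationary Markov policies are those which minimize $H$ almost everywhere. Fix a Borel minimizer $v^*:\Rd\to\Act$, and let $p^*$ be the continuous density of its unique invariant law. If $\tau$ is the hitting time of a ball containing $\mathscr K$, then, by the same reference,
\begin{equation}\label{rep}
V^*(x)=\Exp^{v^*}_x\Big[\int_0^\tau\big(c(X_t,v^*(X_t))-\rho^*\big)dt+V^*(X_\tau)\Big].
\end{equation}
We call $\ell=H-H^*\ge0$ the \emph{loss}. The high-rate results use two more assumptions.
\begin{itemize}
\item[(A4)] $b$ and $c$ have bounded, jointly continuous derivatives in $x$ of orders one and two.
\item[(A5)] For almost every $x$, the minimizer of $H(x,\cdot)$ is unique.
\end{itemize}
For example, (A5) holds if $\Act$ is convex, $b$ is affine in $\zeta$ and $c$ is strictly convex in $\zeta$.

\smallskip\noindent\textbf{Information Rate:} Let $U_{[s,t]}$ be the random measure $U_r(d\zeta)\,dr$ on $[s,t]\times\Act$. Define
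\[
I_T=I(W_{[0,T]};U_{[0,T]}),\qquad \sI(U)=\limsup_{T\to\infty}\frac{I_T}T,\qquad
\rho(R)=\inf\{\sE(U):\sI(U)\le R\}.
\]
If the controller sees only the output of a channel with feedback capacity $R$ per unit time, then $\sI(U)\le R$, by data processing with $W$ as the message. So $\rho(R)$ is a lower bound for all such channels.

\smallskip\noindent\textbf{Gaussian Channel:} Let $\widetilde W$ be a scalar Wiener process independent of $W$, and let the channel output be
\[
dZ_t=\phi_t\,dt+d\widetilde W_t,\qquad Z_0=0.
\]
The sensor chooses $\phi$ as a causal function of $(X,Z)$, and the controller chooses $U$ as a causal function of $Z$. All processes are adapted to $(W,\widetilde W)$. The sensor can recover $W$ from \eqref{SDE}. The power constraint
\begin{equation}\label{power}
\limsup_{T\to\infty}\frac1{2T}\Exp\int_0^T\phi_t^2\,dt\le R
\end{equation}
gives the channel capacity $R$ \cite{KZZ}. Let $\rho_G(R)$ be the infimum of $\sE(U)$ over such schemes in which $U$ takes finitely many values in $\Act$ and, for some $h>0$, is constant on each interval $[kh,(k+1)h)$.

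The relative entropy of the law of $(W,Z)$ with respect to Wiener measure is at most the energy $\frac12\Exp\int_0^T\phi^2dt$; see \cite{Le}. Hence
\begin{equation}\label{energy}
I(W_{[0,T]};Z_{[0,T]})\le\frac12\Exp\int_0^T\phi_t^2\,dt,
\end{equation}
and so $\rho(R)\le\rho_G(R)$.

\section{Supporting Results}
By (A1), for every admissible control and $u\le1$, conditionally on the past at time $t$,
\begin{equation}\label{short}
\Exp\sup_{r\le u}|X_{t+r}-X_t|^n\le C_nu^{n/2},\qquad
\Exp\sup_{r\le u}|X_{t+r}-X_t-\sigma(X_t)(W_{t+r}-W_t)|^2\le Cu^2 .
\end{equation}

\begin{theorem}\label{Tdens}
Suppose (A1)--(A3) hold, and let $U$ be admissible.
\begin{itemize}
\item[(i)] $\|V^*\|_{W^{3,q}(\sB_1(x))}\le C_q\jp x$ for $1<q<\infty$, and
$\sE(U)-\rho^*=\limsup_T\frac1T\Exp\int_0^T\ell(X_t,U_t)\,dt$.
\item[(ii)] For $t\ge1$, $X_t$ has a density $p_t(x)\le Ce^{-\gamma|x|}$. It is H\"older continuous in $(t,x)$, uniformly in $U$.
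\item[(iii)] Assume also (A5). For each $\eps>0$ there is $\eta>0$ such that, if $\sE(U)\le\rho^*+\eta$ and $0<\delta\le\eta$, then
$\|\frac1n\sum_{k<n}p_{1+k\delta}-p^*\|_\infty\le\eps$ for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Assumption (A3) gives $\sup_t\Exp\Lyap(X_t)\le C$ and $\Exp_xe^{C_1\tau}\le\Lyap(x)$. By Jensen's inequality and \eqref{rep}, $|V^*(x)|\le C\jp x$. The interior estimate \cite[Theorem~9.11]{GT} for the linear equation under $v^*$ gives the same bound in $W^{2,q}(\sB_2(x))$. This bounds $H^*$ in $W^{1,q}$, and differentiating the HJB equation \cite[Theorem~9.19]{GT} gives the $W^{3,q}$ bound. The formula for the cost is It\^o's formula, since $\ell=\sL_\zeta V^*+c-\rho^*$.

(ii) The laws of $X_t$ solve the Fokker--Planck equation with the bounded drift $\Exp[b(X_t,U_t)\mid X_t=x]$. Since $a$ is Lipschitz and uniformly elliptic, they have densities which are weak solutions of an equation in divergence form \cite[Chapter~6]{BKRS}. By the local estimates of \cite{AS}, the H\"older norm of the density on $[t,t+1]\times\sB_1(x)$ is at most
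\[
C\int_{t-1/2}^{t+2}\Prob(X_s\in\sB_2(x))\,ds\le Ce^{-\gamma|x|}.
\]

(iii) If the claim fails, there are controls $U^j$, steps $\delta_j\to0$ and horizons $n_j\delta_j\to\infty$ for which the bound fails while the average loss tends to zero. By (ii), along a subsequence, the mean occupation measures on $[1,1+n_j\delta_j]$ converge to a probability $m$ on $\Rd\times\Act$, and the averaged densities converge uniformly to the density $p$ of its first marginal. We have $\int\ell\,dm=0$ and $\int\sL_\zeta f\,dm=0$ for $f\in C_c^2$. By (A5), $m$ is concentrated on the graph of $v^*$. Thus $p$ is invariant under $v^*$ \cite[Theorem~2.6.16]{ABG}, so $p=p^*$, a contradiction.
\end{proof}

We now put a price $\lambda>0$ on information. Define
\[
\Lambda(\lambda)=\inf_U\{\sE(U)-\rho^*+\lambda\sI(U)\},\qquad
\Phi_{\lambda,\delta}(x)=\inf_U\Big\{\lambda I_\delta+\Exp_x\int_0^\delta\ell(X_t,U_t)\,dt\Big\}.
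\]
The function $\Phi_{\lambda,\delta}$ is continuous, being an infimum of locally equicontinuous functions. The next result says that revealing the past for free every $\delta$ units of time can only help.

\begin{theorem}\label{Tblock}
Suppose (A1)--(A3) and (A5) hold. If $\Lambda(\lambda)\to0$ and $\delta=\delta(\lambda)\to0$ as $\lambda\to0$, then there are $\eps_\lambda\to0$ such that
\[
\Lambda(\lambda)\ge\frac1\delta\int_\Rd\Phi_{\lambda,\delta}\,(p^*-\eps_\lambda)^+\,dx .
\]
\end{theorem}
\begin{proof}
Let $(W^-,U^-)$ be the noise and control on $[0,t]$. Let $(W^+,U^+)$ be the noise increments and control on $[t,t+\delta]$. Since $W^+$ is independent of $(W^-,U^-)$,
\[
I_{t+\delta}=I_t+I(W^-,W^+;U^+\mid U^-)\ge I_t+I(W^+;U^+\mid W^-,U^-).
\]
Given $(W^-,U^-)$, the state $X_t$ is determined and $U^+$ is almost surely admissible for $W^+$. Therefore
\[
\lambda(I_{t+\delta}-I_t)+\Exp\int_t^{t+\delta}\ell(X_s,U_s)\,ds\ge\Exp\,\Phi_{\lambda,\delta}(X_t).
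\]
Average over $t=1+k\delta$, and apply Theorem~\ref{Tdens} to a minimizing sequence for $\Lambda(\lambda)$.
\end{proof}

\noindent\textbf{Codes:} In a \emph{code}, symbols $M_0,M_1,\dots$ from a countable alphabet are issued at deterministic times. The symbol $M_k$ is drawn from a law $\pi_k$ that depends on the past noise and on $M_{<k}$. The control is a function of time and of the symbols issued so far. Given reference laws $\nu_k$ that depend only on $M_{<k}$, we call $\Exp D(\pi_k\|\nu_k)$ the \emph{length} of $M_k$. By the chain rule,
\begin{equation}\label{length}
I(W;M_0,\dots,M_n)\le\sum_{k\le n}\Exp D(\pi_k\|\nu_k),
\end{equation}
with equality if $\nu_k$ is the law of $M_k$ given $M_{<k}$. Thus $\sI(U)$ is at most the length per unit time. A symbol determined by the past has length $-\Exp\log\nu_k(M_k)$. For symbols in $\ZZ^d$ we use $\nu(j)\propto\jp j^{-d-1}$, which gives length at most $C\log(2+\Exp|M_k|)$.

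A \emph{strategy} on $[0,T]$ for a Wiener process $B$ is a non-anticipative process $Y$ with $\Exp\int_0^T|Y|^2dt<\infty$. Its values lie in $\Rd$ or in $[-1,1]$, according to context. It is \emph{finite} if it takes finitely many values and is constant on the intervals $[kT/n,(k+1)T/n)$ for some $n$.

\begin{theorem}\label{Tfinite}
Every strategy $Y$ is a limit in $L^2(dt\,d\Prob)$ of finite strategies $Y'$ with $I(B;Y')\le I(B;Y)$. The joint law of $B$ and a finite strategy $Y'$ is produced by a code of total length $I(B;Y')$.
\end{theorem}
\begin{proof}
On each interval let $Y'$ be a fine finite quantization of the mean of $Y$ over the preceding interval, and let it be zero on the first. This gives the first claim, by data processing. For the second, let $M_k$ be the successive values of $Y'$. Let $\pi_k$ be the law of $M_k$ given $(B_{[0,kT/n]},M_{<k})$. By non-anticipativity this is also its law given $(B,M_{<k})$. Now use the equality case of \eqref{length}.
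\end{proof}

\begin{theorem}\label{Ttauber}
If $\lambda^{-\beta}\Lambda(\lambda)\to k\in[0,\infty)$ as $\lambda\to0$, where $0<\beta<1$, then
\[
\lim_{R\to\infty}R^{\beta/(1-\beta)}(\rho(R)-\rho^*)=(1-\beta)k\,(\beta k)^{\beta/(1-\beta)}.
\]
\end{theorem}
\begin{proof}
The lower bound follows by optimizing $\rho(R)-\rho^*\ge\Lambda(\lambda)-\lambda R$ over $\lambda$. For the upper bound, let $U^\lambda$ attain $\Lambda(\lambda)$ up to $\lambda$. Any limit point $(e,r)$ of
$\lambda^{-\beta}(\sE(U^\lambda)-\rho^*,\lambda\sI(U^\lambda))$
satisfies $e+r=k$ and $e+sr\ge ks^\beta$ for all $s>0$. Hence $r=\beta k$ and $e=(1-\beta)k$. Choose $\lambda$ so that $R\lambda^{1-\beta}=\beta k+\eps$. Then $\sI(U^\lambda)\le R$ for large $R$. Let $R\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Analysis of the Gaussian Channel}
In this section we show that piecewise constant controls remain nearly optimal under the information constraint, and that they can be transmitted with no loss of rate.

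\begin{theorem}\label{Tchannel}
Suppose (A1)--(A3) hold. Then $\rho_G(R)=\rho(R)$ for every $R>0$.
\end{theorem}
\begin{proof}
\textbf{Step-1: One symbol.} Let $\pi\ll\nu$ be laws on a finite set, with $\nu$ known to both parties and $\pi$ to the sensor. Consider a time slot of duration $h$, and measure $t$ and $Z$ from its start. Partition $\RR$ into intervals $A_m$ of $N(0,h)$-measure $\nu(m)$, and put $f=\pi(m)/\nu(m)$ on $A_m$. The sensor uses the F\"ollmer drift
\[
\phi_t=\partial_z\log u(t,Z_t),\qquad u(t,z)=\Exp f(z+\widetilde W_{h-t}).
\]
The equation for $Z$ has a strong solution, whose law has density $f(Z_h)$ with respect to Wiener measure. Its energy equals its relative entropy \cite{Fo,Le}. The controller reads $m$ if $Z_h\in A_m$. Thus both parties obtain a symbol with law $\pi$, at energy $D(\pi\|\nu)$.

\textbf{Step-2: Discretization.} Fix $U$ with $\sI(U)\le R$, an action $\zeta_0$, and $\eps\in(0,1)$. For all large integers $T$,
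\[
I_T\le(R+\eps)T,\qquad \Exp\int_0^Tc(X_t,U_t)\,dt\le(\sE(U)+\eps)T.
\]
We use a delayed form of chattering \cite{KD}. Let $J_k=[k/n,(k+1)/n)$, and partition $\Act$ into finitely many cells of diameter at most $1/n$. For $1\le k\le nT-2$, let $M_k$ list the proportions of mass that $U_{J_{k-1}}$ gives to the cells. Round this probability vector, with $\ell^1$-error at most $1/n$, to one whose entries have a fixed common denominator. During $J_{k+1}$, the new control holds a fixed point of each cell for the listed proportion of time. On $J_0$, $J_1$ and $J_n$ it holds $\zeta_0$ instead.

As $n\to\infty$, these controls converge to $U$ pathwise, as measures on $[0,T]\times\Act$. By Gronwall's inequality the states converge uniformly in mean square. Fix $n$ so that the new control has expected cost at most $(\sE(U)+2\eps)T$. With $M=(M_k)$, we have $I(W;M)\le I_T$.

\textbf{Step-3: Runs.} Let $\xi$ be the state at time $1$ under the new control, and let $q\le Ce^{-\gamma|x|}$ be its density. Put $\bar M=(M_1,\dots,M_n)$ and $W'=W_{1+\cdot}-W_1$. Under each deterministic control the density of $X_1$ is also bounded by $C$. Data processing therefore gives $I(W;\bar M)\ge-\mathsf h(\xi\mid\bar M)-C$. Since $\mathsf h(\xi)\le C$, we get $I(\xi;\bar M)\le I(W;\bar M)+C$. As $\xi$ is a function of $(W,\bar M)$,
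\begin{equation}\label{run}
I(\xi,W';M)\le I(\xi;\bar M)+I(W;M\mid\bar M)\le I_T+C .
\end{equation}

A \emph{run} reproduces the system on $[1,T]$ from a given state $\xi$. First $\bar M$ is drawn from its law given $\xi$. Then each $M_k$, $k>n$, is drawn from its law given $(\xi,W'_{[0,k/n-1]},M_{<k})$. The reference laws are the laws given the earlier symbols alone. By Step-1, $\bar M$ can be sent during $J_n$ and $M_k$ during $J_k$, so each symbol arrives before it is needed. If $\xi$ has density $q$, the run has the joint law of Step-2, by non-anticipativity, and its energy is the left side of \eqref{run}.

\textbf{Step-4: Repetition.} Let $P(x,y)$ be the unit-time transition density under $\zeta_0$. By (A3) and the bound on $q$, we can choose $N$, independent of $T$, so that
\begin{equation}\label{foster}
\int_{\sB_N}q\,dy\ge\frac1{1+\eps},\qquad P\Lyap\le\Lyap-1+C\mathbf 1_{\sB_N}.
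\end{equation}
Since $P$ is continuous and positive, there is $\beta>0$, independent of $T$, with $\beta q(y)\le P(x,y)$ on $\sB_N\times\sB_N$.

Each cycle begins with a waiting phase under $\zeta_0$. If a unit step of this phase ends at time $j$ and $X_{j-1},X_j\in\sB_N$, a run starts at $j$ with probability $\beta q(X_j)/P(X_{j-1},X_j)$. This decision is sent together with $\bar M$, with reference probability $\frac12$. It adds at most $\log2$ to the energy per step. During that slot the action is $\zeta_0$, whatever the decision.

Each visit to $\sB_N$ leads to a run at the next step with probability at least $\beta/2$. The initial density of the run is $q$ conditioned on $\sB_N$, which is at most $(1+\eps)q$. After the run, the controller holds $\zeta_0$, with $\phi=0$, for time $\lceil\sqrt\eps\,T\rceil+1$. Then a new cycle begins.

By (A3), $\Exp\Lyap(X)\le C_\eps$ at the start of every cycle. The expected number of visits to $\sB_N$ before a run is at most $2/\beta$. So \eqref{foster} bounds the expected waiting time by $C_\eps$. The expected energy and cost of a cycle are therefore at most
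\[
(1+\eps)(R+\eps)T+C_\eps
\quad\text{and}\quad
(1+\eps)(\sE(U)+2\eps)T+C\sqrt\eps\,T+C_\eps .
\]
At most $1+t/((1+\sqrt\eps)T)$ cycles begin before time $t$. For small $\eps$ and then large $T$, the scheme satisfies \eqref{power}, and its ergodic cost is at most $\sE(U)+C\sqrt\eps$. Thus $\rho_G(R)\le\rho(R)$.
\end{proof}

\section{Analysis of Ergodic Cost at High Rates}
We first describe the loss caused by acting on a slightly wrong state. Let
\[
\omega(x,r)=\sup\{\ell(z,\zeta):\ y,z\in\sB_r(x),\ \ell(y,\zeta)=0\}.
\]
This function is upper semicontinuous. The following result is proved in the Appendix.

\begin{theorem}\label{Tlocal}
Suppose (A1)--(A4) hold. Then
\begin{equation}\label{omega}
\int_\Rd\omega(x,r)e^{-\gamma|x|}dx\le Cr^2\qquad\text{for all }r>0 .
\end{equation}
If (A5) also holds, then almost every $x$ is \emph{regular} in the following sense. The functions $H(\cdot,\zeta)$ and $H^*$ have second-order expansions at $x$, the matrix
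\[
Q(x):=\nabla_x^2H(x,\zeta)\big|_{\zeta=v^*(x)}-\nabla^2H^*(x)
\]
is nonnegative definite, and $\sup_{r>0}r^{-2}\omega(x,r)<\infty$. Moreover, for every $N$, as $r\to0$,
\begin{align}
r^{-2}\ell(x+rz,v^*(x+ry))&=\tfrac12Q(x)[z-y]+o(1),\label{upper}\\
r^{-2}\ell(x+rz,\zeta)&\ge\tfrac12Q(x)[z-y_r(\zeta)]-o(1),\label{lower}
\end{align}
uniformly in $y,z\in\sB_N$ and $\zeta\in\Act$, for some Borel maps $y_r:\Act\to\sB_N$.
\end{theorem}

Put $\theta=\Tr\sqrt{\sigma^{\mathsf T}Q\sigma}$ and $\Theta=\int\theta p^*dx$. By \eqref{omega}, \eqref{upper} and Fatou's lemma, $\Theta<\infty$. The local problem at a regular point $x$ is
\[
\Psi_T(x)=\inf_Y\Big\{I(B;Y)+\frac12\Exp\int_0^TQ(x)[\sigma(x)B_t-Y_t]\,dt\Big\},
\]
where $Y$ ranges over $\Rd$-valued strategies. Its solution is classical causal Gaussian rate-distortion theory \cite{GP,TSM,KH}. We prove the form that we need.

\begin{theorem}\label{Tcell}
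$\Psi_T(x)\le T\theta(x)$, and $\Psi_T(x)/T\to\theta(x)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Replace $Y$ by $\sigma^{-1}Y$ and diagonalize $\sigma^{\mathsf T}Q\sigma$. Independence of the coordinates of $B$ gives $I(B;Y)\ge\sum_iI(B^i;Y^i)$, with equality for independent pairs. So it suffices to treat the scalar loss $\frac q2(B-Y)^2$ with $q>0$.

Take $dY=\sqrt q(B-Y)\,dt+d\widetilde W$ with $Y_0=0$. Then $\Exp(B_t-Y_t)^2\le q^{-1/2}$, and by \eqref{energy} the total cost is at most $T\sqrt q$.

Conversely, let $I(B;Y)<\infty$, fix $\tau>0$, and put $n=\lfloor T/\tau\rfloor$. Let $\bar Y_k$ and $d_k$ be the means of $Y_t$ and $\Exp(B_t-Y_t)^2$ over $[(k-1)\tau,k\tau]$. Set $N_0=0$ and
\[
N_k=\frac1{2\pi e}\exp\big(2\mathsf h(B_{k\tau}\mid\bar Y_{\le k})\big)\le\min\{d_k+\tau,\,T\}.
\]
The chain rule and the conditional entropy power inequality give
\[
I(B;Y)\ge\sum_{k=1}^nI(B_{k\tau};\bar Y_k\mid\bar Y_{<k})
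\ge\frac12\sum_{k=1}^n\log\frac{N_{k-1}+\tau}{N_k}
\ge\sum_{k=1}^{n-1}\frac{\tau}{2(d_k+2\tau)}-\frac12\log\frac T\tau .
\]
Since $\frac1{2(d_k+2\tau)}+\frac q2d_k\ge\sqrt q-q\tau$, the claim follows on letting $T\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{theorem}\label{Tmain}
Suppose (A1)--(A5) hold. Then
\[
\lim_{R\to\infty}R\,(\rho(R)-\rho^*)=\frac{\Theta^2}4 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{Ttauber}, it suffices to show that $\lambda^{-1/2}\Lambda(\lambda)\to\Theta$. Write $\lambda=w^4$, $\delta=Tw^2$ and $t_k=1+k\delta$. We call $[t_k,t_{k+1})$ a block.

\textbf{Step-1: Construction of a code.} Fix integers $T\ge1/\eps\ge2$. By Lusin's theorem there is a compact set $K$ of regular points, independent of $T$, such that $Q$ is continuous on $K$ and
\[
\int_{K^c}e^{-\gamma|x|}dx\le\eps^2,\qquad \omega(x,r)\le C_Kr^2\quad(x\in K,\ r>0).
\]
By Theorems~\ref{Tfinite} and~\ref{Tcell} and compactness, there are a finite open cover $(O_j)$ of $K$ and finite strategies $Y^j$ with the following property. For $x\in K\cap O_j$, the cost of $Y^j$ in the problem $\Psi_T(x)$ is at most $T\theta(x)+1$.

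Use any fixed action before time $1$. At time $t_k$, with $x=X_{t_k}$, send $\mathbf 1_K(x)$ and the point $\hat x$ of $(w/T)\ZZ^d$ nearest to $x$. The point is sent as an increment from the preceding one. By \eqref{short}, these symbols have length at most $C\log T$ in every block after the first.

If $x\notin K$, put $h=\eps w^2$. At each time $t=t_k+ih$ of the block, send the point $y$ of $\sqrt h\,\ZZ^d$ nearest to $X_t$, and hold the action $v^*(y)$ for time $h$. These points are also sent as increments, starting from the lattice point nearest to $\hat x$.

If $x\in K$ and $w$ is small, the lattice cell of $\hat x$ lies in some $O_j$, with $j$ determined by $\hat x$. Run the code of $Y^j$ for $B_t=(W_{t_k+w^2t}-W_{t_k})/w$. At time $t_k+w^2t$ use the action $v^*(\hat x+wY^j_t)$.

All symbol times lie on a common grid, so this defines a code.

\textbf{Step-2: Upper bound.} The symbols $\mathbf 1_K(x)$ and $\hat x$ contribute at most $Cw^2T^{-1}\log T$ to $\lambda\sI(U)$.

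A block starts outside $K$ with probability at most $C\eps^2$. Each further symbol in such a block has conditional length at most $C$. These symbols contribute at most $C\lambda\eps^2/h=C\eps w^2$. By \eqref{short} and \eqref{omega}, the loss rate due to such blocks on a step beginning at $t$ is at most
\begin{equation}\label{crude}
\Exp\,\omega\Big(X_t,\sqrt{dh}+\sup_{r\le h}|X_{t+r}-X_t|\Big)
\le C\sum_{i\ge1}i^{-4}\,\Exp\,\omega(X_t,i\sqrt h)\le Ch=C\eps w^2 .
\end{equation}

Consider a block starting at $x\in K$. Its expected loss divided by $\lambda$ equals
\[
\frac12\Exp\int_0^TQ(x)\Big[\sigma(x)B_t-Y_t^j+\frac{x-\hat x}w\Big]dt+e_w(x),
\]
where $e_w\to0$ pointwise and boundedly on $K$. This follows from \eqref{upper} and \eqref{short}, since $Y^j$ is bounded and $\omega(x,r)\le C_Kr^2$ gives uniform integrability. Now use $Q[y+z]\le(1+T^{-1})Q[y]+(1+T)Q[z]$ and $|x-\hat x|\le\sqrt d\,w/T$. The loss plus $\lambda$ times the length of the code of $Y^j$ is at most
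\[
\lambda\big(T\theta(x)+C_K+|e_w(x)|\big).
\]

These bounds and Theorem~\ref{Tdens}(ii) show that $\sE(U)\to\rho^*$ as $w\to0$. We may therefore apply Theorem~\ref{Tdens}(iii) to the loss and to the length separately. Adding the contributions gives
\[
\limsup_{\lambda\to0}\lambda^{-1/2}\Lambda(\lambda)\le\Theta+C\eps+C_KT^{-1}\log T .
\]
Let $T\to\infty$ and then $\eps\to0$.

\textbf{Step-3: Lower bound.} Fix $T$, $N$ and a regular point $x$. For an admissible control on $[0,\delta]$ started at $x$, put
\[
B_t=\frac{W_{w^2t}}w,\qquad \xi_t=\frac{X_{w^2t}-x}w,\qquad
Y_t=\int y_w(\zeta)\,U_{w^2t}(d\zeta).
\]
Then $Y$ is a strategy, $|Y|\le N$, and $I(B;Y)\le I_\delta$. By \eqref{lower} and convexity,
\[
w^{-2}\ell(X_{w^2t},U_{w^2t})\ge\tfrac12Q(x)[\xi_t-Y_t]
-2|Q(x)|\,|\xi_t|^2\mathbf 1_{\{|\xi_t|>N\}}-o(1).
\]
By \eqref{short}, $\xi_t-\sigma(x)B_t\to0$ in $L^2$ and $\Exp|\xi_t|^4\le C_T$, uniformly over controls. Letting $w\to0$ and then $N\to\infty$, we get $\liminf\lambda^{-1}\Phi_{\lambda,\delta}(x)\ge\Psi_T(x)$. Theorem~\ref{Tblock} and Fatou's lemma give
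\[
\liminf_{\lambda\to0}\lambda^{-1/2}\Lambda(\lambda)\ge\int T^{-1}\Psi_T\,p^*dx .
\]
By Theorem~\ref{Tcell}, the right side tends to $\Theta$ as $T\to\infty$.
\end{proof}

\begin{remark}
Suppose that, near a regular point, $v^*$ is differentiable and interior to $\Act$, and $H$ is $C^2$ in $\zeta$. Then \eqref{upper} gives $Q=(\nabla v^*)^{\mathsf T}\nabla_\zeta^2H\,\nabla v^*$. For $b=b_0(x)+\zeta$, $c=c_0(x)+\frac12|\zeta|^2$ and $\sigma$ the identity, $\theta$ at such a point is the sum of the absolute values of the eigenvalues of $\nabla^2V^*$.
\end{remark}

\begin{remark}
The rule used outside $K$ is a deterministic quantizer. Applied at all times, with a prefix code, it uses at most $C/h$ bits per unit time and loses at most $Ch$, by \eqref{crude}. So under (A1)--(A4) a noiseless variable-length link achieves loss $O(R^{-1})$. We do not claim the constant $\Theta^2/4$ for such a link.
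\end{remark}

\section{Analysis of the Bang-Bang Case}
In this section we assume the following.
\begin{itemize}
\item[(A6)] $\Act=[-1,1]$ and $b,c$ are affine in $\zeta$, so that $H(x,\zeta)=H(x,0)-\zeta S(x)$. For some $c_0,m>0$, the switching function satisfies $|S(x)|+|\nabla S(x)|\ge c_0\jp x^{-m}$ for all $x$.
\end{itemize}
Under (A4) and (A6), $\Sigma=\{S=0\}$ is a $C^1$ hypersurface. Hence (A5) holds, $v^*=\sgn S$ off $\Sigma$, and $\Theta=0$. The loss is $\ell(x,\zeta)=g(S(x),\zeta)$, where $g(z,\zeta)=|z|-\zeta z$.

For a scalar Wiener process $B$ and $[-1,1]$-valued strategies $Y$, define
\[
F_T(z,s)=\inf_Y\Big\{I(B;Y)+\Exp\int_0^Tg(z+sB_t,Y_t)\,dt\Big\},\qquad
G(T)=\int_\RR F_T(z,1)\,dz .
\]
Put $s(x)=|\sigma(x)^{\mathsf T}\nabla S(x)|$ and
\[
\kappa=\sup_{T>0}\frac{G(T)}T,\qquad
\Xi=\int_\Sigma\frac{s^{4/3}}{|\nabla S|}\,p^*\,d\mathcal H^{d-1}.
\]

\begin{theorem}\label{Tbang}
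We have $0<\kappa<\infty$ and $G(T)/T\to\kappa$ as $T\to\infty$. If (A1)--(A4) and (A6) hold, then $\Xi<\infty$ and
\[
\lim_{R\to\infty}R^2(\rho(R)-\rho^*)=\frac4{27}(\kappa\,\Xi)^3 .
\]
\end{theorem}
\begin{proof}
\textbf{Step-1: Preliminary estimates.} For $T\ge1$, the cost of every strategy is Lipschitz in $(z,s)$ with constant $CT^{3/2}$. For every $T$, the function $F_T$ is continuous. The strategy $Y=\sgn z$ gives $G(T)\le T^2/2$. Brownian scaling gives, for $s>0$,
\[
F_T(z,s)=F_{Ts^{2/3}}(zs^{-2/3},1),\qquad \int F_T(z,s)\,dz=s^{2/3}G(Ts^{2/3}).
\]
For deterministic $|y|\le1$, the variable $\int_0^1y_tB_t\,dt$ is centered Gaussian with variance at most $\frac13$. The entropy inequality thus gives $\Exp\int_0^1Y_tB_t\,dt\le I(B;Y)+\frac16$. Hence $F_1(0,1)\ge\frac23\sqrt{2/\pi}-\frac16>0$, and $\kappa>0$.

By Theorem~\ref{Tdens}(i), the $C^{1,1/2}$ norm of $S$ on $\sB_1(x)$ is at most $C\jp x$. In particular, $\tilde S(x)=S(x)/\jp x$ is Lipschitz. By (A6), $\sB_1(x)$ can be covered by a number of balls polynomial in $\jp x$, on each of which either $|S|$ or a fixed directional derivative of $S$ is at least $C^{-1}\jp x^{-m}$. Integrating along that direction, we obtain
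\begin{equation}\label{margin}
\int_{\{|\tilde S|\le r\}}\jp x^2e^{-\gamma|x|/2}dx\le Cr\qquad(r>0).
\end{equation}
For continuous compactly supported $f$, the coarea formula gives
\begin{equation}\label{coarea}
\lim_{w\to0}\frac1w\int_\Rd f(S(x)/w,x)\,dx
=\int_\Sigma\int_\RR f(z,x)\,dz\,\frac{d\mathcal H^{d-1}(x)}{|\nabla S(x)|}.
\end{equation}
Together these imply $\Xi<\infty$.

If $|\tilde S(X_t)|>2r$ and $u\le1$, the conditional probability of reaching $\{|\tilde S|\le r\}$ within time $u$ is at most $Cu/\tilde S(X_t)^2$. With \eqref{margin}, this gives, for every admissible control,
\begin{equation}\label{hit}
\Prob\Big(\min_{[t,t+u]}|\tilde S(X)|\le r\Big)\le C(r+\sqrt u)\qquad(t\ge1,\ u>0).
\end{equation}

From now on $\lambda=w^3$, $\delta=Tw^2$, $t_k=1+k\delta$, and
\[
\Gamma(T)=\frac1T\int_\Sigma s^{2/3}G(Ts^{2/3})\frac{p^*}{|\nabla S|}\,d\mathcal H^{d-1}.
\]
In a block starting at $x$, let $B_t=e\cdot(W_{t_k+w^2t}-W_{t_k})/w$, where $e$ is a unit vector with $\sigma^{\mathsf T}\nabla S(x)=s(x)e$. Let $Y_t$ be the mean action at time $t_k+w^2t$. By \eqref{short}, conditionally on the past,
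\begin{equation}\label{linear}
\Exp\int_{t_k}^{t_{k+1}}\ell(X_t,U_t)\,dt
=\lambda\,\Exp\int_0^Tg\big(S(x)/w+s(x)B_t,Y_t\big)\,dt+o(\lambda).
\end{equation}
For fixed $T$, this holds uniformly over controls and over $x$ in compact sets.

\textbf{Step-2: Construction of a code.} Fix $T\ge2$ and let $r=wT^{2/3}$, so that $r\ge\sqrt\delta$. Call a block starting at $x$ \emph{active} if $|\tilde S(x)|\le r$ and $|x|\le T$. Its \emph{label} is the pair $(S(x)/w,s(x))$ rounded to $T^{-2}\ZZ^2$. An inactive block has the label $\sgn S(x)$, with $\sgn0=1$. The labels lie in a set which is independent of $w$ and whose size is polynomial in $T$.

In an inactive block, hold the action equal to the label. In an active block with label $(\hat z,\hat s)$, run the code of a finite strategy which attains $F_T(\hat z,\hat s)$ up to $1$.

It remains to send the labels cheaply. If $j$ blocks have elapsed since the label last changed, give a change the reference probability $1/(j+1)$. When a change occurs, send the new label with the uniform reference law. A completed gap of $j$ blocks between changes then contributes
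\[
\log(j(j+1))+C\log T\le C\log T\cdot\#\{i\ge0:2^i\le j\}
\]
to the length.

Consider the first $n$ blocks. For $2^i\le n$, split them into groups of $2^i$ consecutive blocks. Distinct gaps of size at least $2^i$ end in distinct groups. A change at $t_k$ forces $|\tilde S(X)|\le r$ somewhere in $[t_{k-1},t_k]$. By \eqref{hit}, the expected number of such gaps is at most $Cn2^{-i}(r+\sqrt{2^i\delta})$. The sum over $i$ is at most $Cnr$, and the unfinished gap contributes $O(\log n)$. The labels therefore contribute at most
\begin{equation}\label{labels}
C\lambda\,r\,\delta^{-1}\log T=Cw^2T^{-1/3}\log T
\end{equation}
to $\lambda\sI(U)$.

\textbf{Step-3: Upper bound.} In an inactive block starting at $x$, a loss occurs only when $S(X_t)$ has the opposite sign to the label. In that case $|\tilde S(X_t)|+|\tilde S(x)|\le C|X_t-x|$. By \eqref{short}, the expected loss rate is at most
\[
C\jp x\sqrt\delta\,\min\big\{1,(\sqrt\delta/|\tilde S(x)|)^{13}\big\}.
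\]
By \eqref{margin}, inactive blocks thus contribute at most
\[
C\delta^7r^{-12}+C\sqrt\delta\,re^{-\gamma T/2}\le Cw^2/T .
\]

In an active block, \eqref{linear} and the Lipschitz bound of Step-1 show that the loss plus $\lambda$ times the length of the strategy's code is at most
\[
\lambda\big(F_T(S(x)/w,s(x))+C+o(1)\big).
\]
A block is active with probability at most $Cr$, so the term $C+o(1)$ is absorbed in \eqref{labels}. These bounds also show that $\sE(U)\to\rho^*$ as $w\to0$. Apply Theorem~\ref{Tdens}(iii) to the loss and to the length, and then use \eqref{coarea}. This gives
\begin{equation}\label{bbup}
\limsup_{\lambda\to0}\lambda^{-2/3}\Lambda(\lambda)\le\Gamma(T)+CT^{-1/3}\log T\qquad(T\ge2).
\end{equation}
The same bounds give $\Lambda(\lambda)\to0$.

\textbf{Step-4: Lower bound and conclusion.} By \eqref{linear} and data processing,
\[
\lambda^{-1}\Phi_{\lambda,\delta}(x)\ge F_T(S(x)/w,s(x))-o(1),
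\]
uniformly on compact sets. In Theorem~\ref{Tblock}, multiply the integrand by $\chi(S(x)/w,x)$, where $0\le\chi\le1$ is continuous with compact support. Use \eqref{coarea} and let $\chi\uparrow1$. We obtain
\begin{equation}\label{bblow}
\liminf_{\lambda\to0}\lambda^{-2/3}\Lambda(\lambda)\ge\Gamma(T)\qquad(T>0).
\end{equation}

Apply \eqref{bbup} and \eqref{bblow} first to the model $d=1$, $\sigma=1$, $b=-\tanh x$, $c=1-\zeta\tanh x$. It satisfies all the assumptions, with $S=\tanh x$ and $\Gamma(T)=p^*(0)G(T)/T$, where $p^*(0)>0$. Hence
\[
\kappa\le G(T)/T+CT^{-1/3}\log T\qquad(T\ge2).
\]
Thus $\kappa<\infty$ and $G(T)/T\to\kappa$.

For a general model, dominated convergence now gives $\Gamma(T)\to\kappa\Xi$. So $\lambda^{-2/3}\Lambda(\lambda)\to\kappa\Xi$, and Theorem~\ref{Ttauber} with $\beta=2/3$ finishes the proof.
\end{proof}

\section{Appendix}
\noindent\textbf{Proof of Theorem~\ref{Tlocal}.}

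\textbf{Step-1.} Let
\[
L(x)=\sup_{\zeta\in\Act}\ \sup_{0<|y-x|\le1}\frac{|\nabla_xH(y,\zeta)-\nabla_xH(x,\zeta)|}{|y-x|}.
\]
Fix $q>d$. Morrey's inequality bounds the difference quotients of $\nabla^2V^*$ at $x$ by a multiple of the $q$-th root of the local maximal function of $|\nabla^3V^*|^q$. The maximal theorem, (A4) and Theorem~\ref{Tdens}(i) give $\int_{\sB_1(x)}L\le C\jp x$.

Fix $x$ with $L(x)<\infty$, and let $r\le\frac14$. Let $P_\zeta$ be the affine Taylor polynomial of $H(\cdot,\zeta)$ at $x$, and put $f=\min_\zeta P_\zeta$. On $\sB_{4r}(x)$, both $|H(\cdot,\zeta)-P_\zeta|$ and $|H^*-f|$ are at most $e=8L(x)r^2$. Let $\Delta_r(x)$ be $H^*(x)$ minus the mean of $H^*$ over this ball.

The function $u=P_{v^*(x)}-f$ is convex and nonnegative, and its mean over $\sB_{4r}(x)$ is at most $\Delta_r(x)+e$. Hence
\[
u\le k:=2^d(\Delta_r(x)+e)\quad\text{on }\sB_{2r}(x).
\]
Suppose $\zeta$ minimizes $H(y,\cdot)$ for some $y\in\sB_r(x)$. The affine function $P_\zeta-P_{v^*(x)}+k$ is nonnegative on $\sB_r(y)$ and at most $k+2e$ at $y$. So it is at most $3(k+2e)$ on $\sB_r(x)$. It follows that
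\[
\omega(x,r)\le3k+8e\le C\big(\Delta_r(x)+16L(x)r^2\big).
\]
Integrate against the smooth weight $\exp(-\gamma\sqrt{1+|x|^2})$. In the term $\Delta_r$, move the averaging operator onto the weight. Since $|H^*|\le C\jp x$, this proves \eqref{omega} for $r\le\frac14$. For larger $r$ it follows from $\omega(x,r)\le C(\jp x+r)$.

\textbf{Step-2.} For $|z|\le1$ we have $H^*(x+z)+H^*(x-z)-2H^*(x)\le L(x)|z|^2$. So the distributional Hessian of $H^*$ is a measure, and $\nabla H^*$ has locally bounded variation. Consequently, at almost every $x$, $H^*$ has a second-order expansion whose mean absolute error over $\sB_r(x)$ is $o(r^2)$; see \cite[Sections~6.1 and~6.4]{EG}.

Fix such a point at which, in addition, $\nabla^2V^*$ is differentiable and the minimizer is unique. This excludes only a null set, because $\nabla^2V^*\in W^{1,q}_{\rm loc}$. Then $H(\cdot,\zeta)$ has a second-order expansion at $x$, uniformly in $\zeta$, and its Hessian $A(\zeta)$ is continuous in $\zeta$.

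For bounded $z$, the minimizers at $x+rz$ converge uniformly to $v^*(x)$ as $r\to0$. Therefore, on bounded sets,
\[
r^{-2}\big(H^*(x+rz)-H^*(x)-r\nabla H^*(x)\cdot z\big)-\tfrac12A(v^*(x))[z]
\]
differs by a uniform $o(1)$ from a concave function of $z$. These functions converge in $L^1_{\rm loc}$, and so they converge locally uniformly. Thus the expansion of $H^*$ holds pointwise.

\textbf{Step-3.} If $\ell(x,\zeta)>\sqrt r$, then $r^{-2}\ell(x+rz,\zeta)\to\infty$ uniformly for bounded $z$, and we take $y_r(\zeta)=0$. The remaining actions converge uniformly to $v^*(x)$. For them, Step-2 gives
\[
0\le r^{-2}\ell(x+rz,\zeta)=\alpha_{r,\zeta}(z)+\tfrac12Q(x)[z]+o(1)\qquad(|z|\le N+1),
\]
with $\alpha_{r,\zeta}$ affine. For $\zeta=v^*(x)$ the affine part vanishes, so $Q(x)\ge0$.

Let $y_r(\zeta)$ be a Borel choice of minimizer of $\alpha_{r,\zeta}+\frac12Q(x)[\cdot]$ over $\sB_N$. The minimum is at least $-o(1)$, and the first-order optimality condition gives \eqref{lower}.

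Finally, suppose $\zeta$ minimizes $H(x+ry,\cdot)$ with $|y|\le N$. Then this quadratic is $o(1)$ at $y$ and at least $-o(1)$ on $\sB_1(y)$. Its gradient at $y$ is therefore $o(1)$. This proves \eqref{upper} for every choice of minimizer. In particular $\omega(x,r)=O(r^2)$ as $r\to0$, and with $\omega(x,r)\le C(\jp x+r)$ we get $\sup_rr^{-2}\omega(x,r)<\infty$. \qed

\begin{thebibliography}{99}
\bibitem{PY} S. Pradhan and S. Y\"uksel, \emph{Discrete-time approximations of controlled diffusions with infinite horizon discounted and average cost}, arXiv:2502.05596 (2025).
\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical methods for stochastic control problems in continuous time}, 2nd ed., Springer, 2001.
\bibitem{Kr} N. V. Krylov, \emph{Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies}, Electron. J. Probab. \textbf{4} (1999).
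\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, \emph{Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems}, Electron. Commun. Probab. \textbf{24} (2019).
\bibitem{BKPY} E. Bayraktar, A. D. Kara, S. Pradhan and S. Y\"uksel, \emph{Reinforcement learning for discounted and ergodic control of diffusion processes}, arXiv:2603.13155 (2026).
\bibitem{TSM} S. Tatikonda, A. Sahai and S. Mitter, \emph{Stochastic linear control over a communication channel}, IEEE Trans. Automat. Control \textbf{49} (2004).
\bibitem{TEM} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, \emph{LQG control with minimum directed information: semidefinite programming approach}, IEEE Trans. Automat. Control \textbf{63} (2018).
\bibitem{KH} V. Kostina and B. Hassibi, \emph{Rate-cost tradeoffs in control}, IEEE Trans. Automat. Control \textbf{64} (2019).
\bibitem{GP} A. K. Gorbunov and M. S. Pinsker, \emph{Prognostic epsilon entropy of a Gaussian message and a Gaussian source}, Problems Inform. Transmission \textbf{10} (1974).
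\bibitem{GK} N. Guo and V. Kostina, \emph{Optimal causal rate-constrained sampling of the Wiener process}, IEEE Trans. Automat. Control \textbf{67} (2022).
\bibitem{Ih} S. Ihara, \emph{Coding theory in white Gaussian channel with feedback}, J. Multivariate Anal. \textbf{4} (1974).
\bibitem{Yu} S. Y\"uksel, \emph{Stationary and ergodic properties of stochastic nonlinear systems controlled over communication channels}, SIAM J. Control Optim. \textbf{54} (2016).
\bibitem{ACK} E. U. Atay, V. Chandrasekaran and V. Kostina, \emph{Rate-cost tradeoffs in nonlinear control}, arXiv:2604.20369 (2026).
\bibitem{ACK2} E. U. Atay, V. Chandrasekaran and V. Kostina, \emph{Single-letterization of rate-cost tradeoffs in static time-invariant control (STIC) systems}, arXiv:2610.22789 (2026).
\bibitem{LBEMA} M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, \emph{Passive entropy rate bounds the information required for feedback control}, arXiv:2607.16639 (2026).
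\bibitem{Fo} H. F\"ollmer, \emph{Time reversal on Wiener space}, Lecture Notes in Math. \textbf{1158}, Springer, 1986.
\bibitem{Le} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013).
\bibitem{LZ} T. Linder and R. Zamir, \emph{High-resolution source coding for non-difference distortion measures: the rate-distortion function}, IEEE Trans. Inform. Theory \textbf{45} (1999).
\bibitem{CRT} J. Cai, M. Rosenbaum and P. Tankov, \emph{Asymptotic lower bounds for optimal tracking: a linear programming approach}, Ann. Appl. Probab. \textbf{27} (2017).
\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh, \emph{Ergodic control of diffusion processes}, Cambridge University Press, 2012.
\bibitem{KZZ} T. T. Kadota, M. Zakai and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory \textbf{17} (1971).
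\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, 2nd ed., Springer, 1983.
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov equations}, American Mathematical Society, 2015.
\bibitem{AS} D. G. Aronson and J. Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal. \textbf{25} (1967).
\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure theory and fine properties of functions}, CRC Press, 1992.
\end{thebibliography}
\end{document}
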